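# Blind Spots of Bottom-up Testing on a Tree: Limit Laws for Pinpointing Driver Nodes

Claude

*Autonomous unpublished manuscript*

Hypotheses about groups of microbes are naturally arranged in a tree, and a common goal is to locate the *driver* nodes, the highest nodes below which association is dense. The bottom-up procedure of Li, Hu and Satten was designed for this goal and has finite-sample error control. We ask how often it finds a driver, and answer this question for Gaussian signals on a large $b$-ary tree. For a driver of fixed height, the limiting power curve is given by iterates of the map $x\mapsto bx(1-x)^{b-1}$. It has one blind spot for each level below the driver, and on bushy trees it oscillates exponentially often. For sufficiently tall drivers, the procedure is inconsistent at every effect size between an arbitrary positive constant and a sharp threshold of order $\sqrt{\log n}$, where $n$ is the number of nodes. Throughout this range, the proportion of drivers pinpointed converges to $1/2$ on a binary tree and to $b^{-1/(b-1)}$ for $b\le5$. For $b\ge6$ this value is unstable, but it remains the geometric mean of the detection rates across levels. A second look at one class of nodes removes the loss for tall drivers at an arbitrarily small cost in error rate.

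## 1 Introduction

Many procedures control the false discovery rate for tree-structured hypotheses by working downward from the root (Yekutieli, 2008; Bogomolov et al., 2021). Such procedures reject the ancestors of each node they reject, so their highest rejection does not locate the signal.

Li, Hu and Satten (2019) work upward instead. They remove the offspring that have already been detected, rescale the remaining $p$-values, and combine these to test the parent. They proved control of the false assignment rate (FAR), for which a detection is false when the previously undetected offspring of the node are all null. They studied by simulation whether drivers are *pinpointed*, that is, detected with no ancestor detected. Stronger effects sometimes lowered the rate of pinpointing, which they attributed to the removal of informative descendants.

Related methods include TEAM (Pura et al., 2023) and DART (Li, Sung and Xie, 2023), which also aggregate undetected hypotheses but aim at discoveries among the leaves, and treeclimbR (Huang et al., 2021), which selects a resolution from the data. We know of no earlier limit theorem for the probability that bottom-up testing pinpoints a driver.

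We find that this probability is governed by a simple rule. Within a strongly associated subtree, the $p$-value of an undetected node is small, but not small enough. One such $p$-value passes almost unchanged to the parent. Two or more combine to reject the parent, and are then removed. Hence a node is undetected when *exactly one* of its offspring is undetected. On a binary tree, the fate of the driver thus becomes a question of parity. Our main task is to show that this rule emerges from arbitrarily weak fixed effects, despite data-dependent thresholds and repeated rescaling.

Composing one rule along a tree to obtain an iterated polynomial is a classical device (Valiant, 1984), and chaotic density recursions have been derived for particle systems (Durrett and Remenik, 2009). Here such a recursion is the power function of a statistical test.

In Section 2, we review the procedure and state the limit theorems and the remedy. In Section 3, we evaluate the limits for several branching numbers. Section 4 discusses limitations. All proofs are in the Appendix.

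## 2 Methods

### 2.1 Preliminaries

Consider a complete $b$-ary tree, $b\ge2$, with leaves at level $0$ and root at level $H$. Level $l$ has $n_l=b^{H-l}$ nodes, and $n=\sum_l n_l$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

The procedure visits the levels in increasing order. A node is *detected* if it is rejected, or if it is an inner node whose offspring are all detected. In the latter case it is not tested. A leaf $v$ has an observed score $Z_v=X_v$. An inner node with a nonempty set $\mathcal U_v$ of undetected offspring has the Stouffer score
$$Z_v=|\mathcal U_v|^{-1/2}\sum_{u\in\mathcal U_v}Y_u ,$$
where $Y_u$ is defined in (2). The $p$-values $p_v=1-\Phi(Z_v)$ at level $l$ enter a step-down test, adapted from Gavrilov et al. (2009), with thresholds
$$\frac{\alpha_{l,j}}{1-\alpha_{l,j}}=\min\left\{\frac{qn_l}{n}\cdot\frac{D_{l-1}+\sum_{i\le j}\omega_{l,(i)}}{\sum_{i\ge j}\omega_{l,(i)}},\ \frac{\tau_0}{1-\tau_0}\right\}.\tag{1}$$
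Here $D_{l-1}$ counts the earlier rejections or the earlier detections; our results hold with either convention. The sorted weights $\omega_{l,(i)}$, one for each tested node, are positive integers that are determined by the earlier decisions and sum to at most $2n_l$. This description covers both the unweighted and the weighted procedure of Li et al. (2019). We fix $0<q\le1/4$ and $0<\tau_0\le0.3$, which includes their choices.

If $d_l$ nodes are rejected at level $l$, we call $a_l=\alpha_{l,d_l+1}$ the *cutoff*. (Put $a_l=\alpha_{l,d_l}$ if all tested nodes are rejected, and $a_l=a_{l-1}$ if none is tested.) A tested node is rejected exactly when $p_v\le a_l$. Otherwise its $p$-value is rescaled to $(p_v-a_l)/(1-a_l)$, so that it passes upward the score
$$Y_v=\psi_{a_l}(Z_v),\qquad \psi_a(z)=\Phi^{-1}\{\Phi(z)/(1-a)\}.\tag{2}$$

We let $H\to\infty$ with $b$ fixed, under two conditions.

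**(C1)** There are $M$ drivers, all at level $h$. The leaf scores are independent, $N(\mu,1)$ below the drivers and $N(0,1)$ elsewhere. The effect size $\mu>0$ may depend on $H$.

**(C2)** We have $h/H\to\gamma\in[0,1)$ and $\log M=o(H)$. No two drivers have a common ancestor at or below level $h+1+2\log_bM$.

Condition (C1) is the Gaussian model in the simulations of Li et al. (2019). The separation in (C2) holds with probability tending to one if the drivers are placed uniformly at random. Throughout,
$$\rho=1-\gamma,\qquad T=\sqrt{2\rho\log n},\qquad m_l=b^{l/2}\mu .$$

### 2.2 The Annihilation Map

If $b$ offspring are undetected independently with probability $x$, then exactly one is undetected with probability
$$f(x)=bx(1-x)^{b-1}.$$
This map increases to its maximum $\kappa=(1-1/b)^{b-1}>1/e$ at $x=1/b$ and then decreases. Its nonzero fixed point is $x^*=1-b^{-1/(b-1)}$. We write $f^r$ for its $r$th iterate.

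**Proposition 1.** *(a) If $b\le5$, then $f^r\to x^*$ uniformly on compact subsets of $(0,1)$.*

*(b) If $b\ge6$, then $x^*$ is repelling, and each compact subset of $(0,1)$ is mapped into $[f(\kappa),\kappa]$ by all sufficiently high iterates.*

*(c) If $b\ge18$ and $r\ge1$, then $f^r$ attains the value $\kappa$ at no fewer than $\{(1+\sqrt5)/2\}^{r-1}$ points.*

The proof is given in Appendix A.1.

### 2.3 Pinpointing a Driver of Fixed Height

Our first theorem gives the entire limiting power curve for one small associated subtree.

**Theorem 1.** *Assume (C1) with $M=1$ and $h$ fixed, so that $T=\sqrt{2\log n}$. Let $j=j(\mu)$ be the first level in $\{0,\dots,h\}$ with $m_j\ge0.8T$, or $j=h$ if there is none. Then, uniformly in $\mu>0$,*
$$\Pr(\text{the driver is pinpointed})=1-f^{h-j}\{\Phi(T-b^{j/2}\mu)\}+o(1).\tag{3}$$

The proof is given in Appendix A.2. The curve rises from $0$ to $1$ near $\mu=Tb^{-h/2}$. It then passes through $h$ *blind spots*, near $\mu=Tb^{-j/2}$ for $j=h-1,\dots,0$. In each of them it falls to $1-\kappa<0.64$, and between them it returns to $1$. For $b\ge18$, Proposition 1(c) shows that the number of times it reaches this minimum is exponential in $h$.

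### 2.4 Pinpointing Tall Drivers

The blind spots in (3) have bounded width, so they might seem exceptional. This changes when the height of the driver is comparable to that of the tree. Let $S$ be the proportion of drivers that are pinpointed, and let $S_l$ be the proportion detected among the level-$l$ nodes of the driver subtrees. Define
$$\mu^*=(\sqrt\gamma+\sqrt{1-\gamma})\sqrt{2\log n},\qquad \gamma_b=\frac{(\sqrt b-1)^2}{1+(\sqrt b-1)^2}.$$

**Theorem 2.** *Assume (C1) and (C2), with $\gamma>0$ and $M/H^2\to\infty$. All limits of random quantities are in probability.*

*(a) If $\liminf\mu/\mu^*>1$, then $S\to1$.*

*(b) Suppose $\limsup\mu/\mu^*<1$. Suppose also that either $\gamma>\gamma_b$ and $\liminf\mu>0$, or $\liminf\mu/T>1$. Then $\Pr(S=S_h)\to1$ and, for some $c>0$,*
$$\max_{h-cH\le l<h}\,\big|1-S_{l+1}-f(1-S_l)\big|\to0 .$$
*If $b\le5$, then*
$$S\to b^{-1/(b-1)}.$$
*If $b\ge6$, then $1-\kappa-o_P(1)\le S\le1-f(\kappa)+o_P(1)$. For every $b$, and any $K\to\infty$ with $K=o(H)$,*
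$$(S_{h-1}S_{h-2}\cdots S_{h-K})^{1/K}\to b^{-1/(b-1)}.$$

The proof is given in Appendix A.3. On a binary tree with $\gamma>0.147$, half of the drivers are missed in the limit whether $\mu=0.1$, $\mu=10$ or $\mu=0.99\mu^*$. The limit does not depend on $q$. Information is plentiful in this range, since the ordinary Stouffer score of each driver has mean $n^{\gamma/2+o(1)}$.

The value $\mu^*$ is the familiar boundary for finding *every* non-null leaf while controlling the false discovery rate (Gao and Stoev, 2021). Thus, when $\gamma>\gamma_b$, pinpointing becomes consistent only when no aggregation is needed.

### 2.5 A Second Look at Nodes with One Undetected Offspring

The proof of Theorem 2 shows that missed drivers can be recognized. After running the procedure, call a node a *candidate* if it is undetected, has no detected ancestor, has exactly one undetected offspring, and has $p_v\le1/H$. Fix $\zeta>0$. If $D$ nodes were reported, add the $\lfloor\zeta D\rfloor$ highest candidates to the report, or all candidates if there are fewer. This is an augmentation in the sense of van der Laan et al. (2004).

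**Theorem 3.** *The second look increases the FAR by at most $\zeta$. Under the conditions of Theorem 2(b), the proportion of drivers pinpointed after the second look tends to $1$ in probability.*

The proof is given in Appendix A.4. The loss in Theorem 2 is therefore not a necessary price of FAR control.

## 3 Examples

Table 1 evaluates the constants in Theorem 2.

**Table 1.** Limiting proportion of tall drivers pinpointed below $\mu^*$.

| $b$ | $\gamma_b$ | Proportion pinpointed |
|---|---|---|
| 2 | 0.146 | 0.500 |
| 3 | 0.349 | 0.577 |
| 4 | 0.500 | 0.630 |
| 5 | 0.604 | 0.669 |
| 10 | 0.824 | between 0.612 and 0.953 |

To illustrate Theorem 1, we use two driver shapes from the simulations of Li et al. (2019). Let $x=\Phi(T-\mu)$ be the limiting probability of missing an associated leaf. For $b=2$, the last blind spot has the form
$$1-f^h(x)=\tfrac12\{1+(1-2x)^{2^h}\},$$
which is the probability that an even number of leaves is missed. With $h=6$, a power of 98% at each leaf gives a power of only 54% at the driver.

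For $b=10$ and $h=2$, let the effect grow so that the power at each leaf rises from 68% to 90% and then to 98.9%. The power at the driver moves from 61% to 95% and then back to 61%. These figures are evaluations of (3), and are not simulation results.

## 4 Discussion

Removing detected offspring keeps a signal from spreading above its driver. We have shown that it also leaves the driver to be tested on a small remainder of the evidence, whose presence follows a nonlinear recursion. The error guarantee is unaffected. However, a node can be absent from the report even though all of its leaves are strongly associated.

Our results concern complete trees, a common Gaussian effect, and the allocation of $q$ in (1). Convergence may be slow, and we make no claim about numerical accuracy for small trees. Theorem 2 uses many drivers to handle the randomness of the cutoffs, and does not cover a single tall driver. For $b\ge6$ it identifies the recursion, its bounds and its geometric mean, but not the position of $S$ on the orbit.

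## Appendix

The positive constants $c,C$ may change from line to line and do not depend on $H$ or on the level. Inequalities are asserted for large $H$, and "whp" means with probability tending to one. We use the facts that $T\asymp\sqrt H$, that $r=\phi/\Phi$ is decreasing, and that $-u\le r(u)\le|u|+1$.

### A.1 Proof of Proposition 1

We have $f'(x^*)=1-(b-1)(b^{1/(b-1)}-1)$. The subtracted term is $1,\,1.46,\,1.76,\,1.98,\,2.15,\,2.30$ to two decimals for $b=2,\dots,7$, and it exceeds $\log b>2$ for $b\ge8$. Hence $x^*$ is attracting for $b\le5$ and repelling otherwise.

(a) Write $f^2(x)/x=b^2g(x)^{b-1}$, where $g(x)=(1-x)\{1-f(x)\}$. For $b\le5$,
$$g'(x)=-1+b(1-x)^{b-1}\{(b+1)x-1\}\le-1+b\Big(\frac{b-1}{b+1}\Big)^{b-1}<0 .$$
So $f$ has no orbit of period two. For a continuous self-map of a compact interval, this implies that every orbit converges (Coppel, 1955). Orbits in $(0,1)$ stay there and are repelled from $0$, so they converge to $x^*$. Local attraction and compactness give uniformity.

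(b) Here $1/b<x^*$ and $f(\kappa)<x^*<\kappa$. The interval $[f(\kappa),\kappa]$ is invariant, because $f(x)\ge x$ on $[0,x^*]$ and $f$ decreases on $[x^*,\kappa]$. Also, $f\le\kappa$, and $f(x)/x\ge1+c$ on $(0,f(\kappa)]$. The claim follows.

(c) We use the covering argument of Li and Yorke (1975). For $b\ge18$,
$$f^2(\kappa)\le bf(\kappa)<b^2e^{-1}(1-e^{-1})^{b-1}<1/b .$$
Let $I_0=(f(\kappa),1/b)$ and $I_1=(1/b,\kappa)$. Then $f(I_0)\supset I_1\cup\{1/b\}$ and $f(I_1)=I_0\cup\{1/b\}\cup I_1$. Let $u_i$ and $v_i$ count the solutions of $f^i(x)=1/b$ in $I_0$ and $I_1$. They satisfy $u_1=v_1=1$, $u_{i+1}\ge v_i$ and $v_{i+1}\ge u_i+v_i$. Hence $u_i+v_i\ge\{(1+\sqrt5)/2\}^i$, and each solution has $f^{i+1}(x)=\kappa$. The case $r=1$ is immediate. ∎

### A.2 Proof of Theorem 1

We first prove three lemmas under (C1) and (C2).

For a nonrandom vector $\mathbf a=(a_0,\dots,a_H)$, the *fixed-cutoff procedure* rejects at level $l$ when $p_v\le a_l$ and rescales by (2). Under it, disjoint subtrees are independent. The actual procedure coincides with it at the realized vector. By (1), each cutoff is determined by two integers no larger than $3n$. The realized vector therefore belongs to a nonrandom set $\mathcal A$ with
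$$|\mathcal A|\le e^{CH^2}.\tag{A1}$$

Call a node *null* if all of its leaves are null. For $v$ at level $l$, let $W_v$ be $b^{-l/2}$ times the sum of its leaf scores. In a driver subtree, $W_v\sim N(m_l,1)$. The *history* $\mathcal G_l$ records the rejections through level $l$.

**Lemma 1.** *(a) The difference $\psi_a(z)-z$ is nonnegative and nondecreasing, and $\psi_a\circ\psi_{a'}=\psi_{1-(1-a)(1-a')}$. If $\theta\in(0,1)$ is fixed and $a\le n^{-\rho+o(1)}$, then $\psi_a(z)\le z+n^{-c}$ for $z\le\theta T$.*

*(b) If no descendant of $v$ is detected, then $Z_v\ge W_v$. Suppose the subtree of $v$ has $O(H)$ nodes, all with $W_u\le\theta T$, and the cutoffs are at most $n^{-\rho+o(1)}$. Then none of these nodes is detected, and $Y_v\le W_v+n^{-c}$.*

*(c) In either procedure, consider $Z_v$ given $\mathcal G_{l-1}$ for a tested node at level $l$, or $Y_v$ given $\mathcal G_l$ for an undetected one. This score is conditionally independent of the data outside the subtree of $v$. If $v$ is null, it is $N(0,1)$. If $v$ is in a driver subtree, it has a density $\phi L$ with $L$ nondecreasing and $L(z)e^{-m_lz}$ nonincreasing.*

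*Proof.* (a) The composition rule and nonnegativity follow from (2), and $\psi_a'(z)=r(z)/r(\psi_a(z))\ge1$. It remains to consider $z=\theta T$. There $\Phi(\psi_a(z))-\Phi(z)\le2a$, while $\phi\ge n^{-\theta^2\rho-o(1)}$ on $[z,z+1]$.

(b) Apply (a) inductively, with a slightly larger $\theta$.

(c) Specifying $\mathcal G_l$ fixes the cutoffs through level $l$ and the offspring entering each score. The resulting event is an intersection of constraints on disjoint sets of leaves. One set consists of the leaves in the subtrees of rejected nodes. There is one further set for each undetected level-$l$ node, consisting of the leaves joined to it by undetected paths. The constraint on such a set is that all $p$-values along these paths exceed their cutoffs. This proves conditional independence.

The laws follow by induction. If $Z$ has density $\phi L$, then given non-rejection $Y$ has density proportional to $\phi(y)L(\psi_a^{-1}(y))$. By (a), both monotonicity properties are preserved. For a Stouffer sum of $j\le b$ scores, the likelihood ratio is
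$$L(z)=\mathbb E\prod_{i=1}^jL_i(z/\sqrt j+\xi_i),$$
where $\xi$ is a standard normal vector minus its average. This is nondecreasing, as in Efron (1965). Since $\sum\xi_i=0$, the function $L(z)e^{-\sqrt j\,m_lz}$ is nonincreasing, and $\sqrt j\,m_l\le m_{l+1}$. For null nodes all these ratios are constant. ∎

Let $R_l=d_0+\dots+d_l$, and let $R_l'$ count the non-null nodes among these rejections. Put $\bar a=H^{11}M^2b^h/n=n^{-\rho+o(1)}$.

**Lemma 2.** *Whp, all cutoffs are at most $\bar a$, at most $n^{o(1)}$ nodes at levels $l\ge h-1$ are detected, and for all $l\le h$,*
$$c(R_l+1)/n\le a_l\le(R_l+1)/n,\qquad R_l+1\le9(R_l'+2H^4).\tag{A2}$$

*Proof.* With fixed cutoffs, the number of null rejections at level $l$ is binomial with mean at most $n_la_l$. By Chernoff's bound, it exceeds $1.1n_la_l+H^3$ with probability at most $e^{-H^3/10}$. By (A1), whp no such excess occurs in the actual procedure. We work on this event.

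Each node detected without a test has at least two detected offspring, so $R_l\le D_l\le2R_l$. Let $\pi_l$ be the proportion of all level-$l$ nodes that are detected, with $\pi_{-1}=0$. At most a proportion $\pi_{l-1}$ of level $l$ is untested. Hence
$$\pi_l\le\pi_{l-1}+1.1a_l+M/n_h+(M+H^3)/n_l.\tag{A3}$$

We use induction over the levels with $n_l\ge MH^5$, which include all $l\le h$. Suppose $\pi_{l-1}\le0.01$. Since $a_l\le0.3$, at least $0.65n_l$ tested nodes are not rejected. The average weight is at most $2/0.99$, and the weights are sorted. So (1) gives
$$a_l\le3.2q(R_l+1)/n\le0.8(R_l+1)/n .$$
Summing the null rejections gives $R_l\le R_l'+0.88(R_l+1)+(H+1)H^3$. This proves the upper bounds in (A2), and the lower bound follows from (1). Since $R_l'\le2Mb^h+MH$, we obtain $a_l\le\bar a$. The increment in (A3) is then $o(1/H)$, which continues the induction.

The remaining levels contain at most $2MH^5$ nodes. There we bound the denominator in (1) below by $1$ and obtain $a_l\le CM^2b^hH^{10}/n\le\bar a$. Finally, summing (A3) gives $n_l\pi_l\le n^{o(1)}$ for $l\ge h-1$. ∎

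Call a child of an ancestor of a driver a *side node* if it is null.

**Lemma 3.** *If $a_h\ge n^{-1.1\rho}$ whp, then whp no side node and no ancestor of a driver is detected.*

*Proof.* There are at most $bMH$ side nodes. If one is detected, some node on its leftmost downward path is rejected. By Lemmas 1(c) and 2, this has total probability at most $bMH(H+1)\bar a+o(1)\to0$.

Assign a fresh standard normal score to any detected side node. Revealing the side nodes in order of level and using Lemma 1(c), we see that their scores $Y$ are independent standard normals, independent of $\mathcal G_h$.

If a tested driver $v$ is not rejected, replacing $p_v$ by $1$ leaves $a_h$ unchanged. Given $\mathcal G_{h-1}$ and the other $p$-values at level $h$, the density of $p_v$ is nonincreasing, and hence at most $1/p$ at $p$. The event $Y_v>1.1T$ requires $a_h<p_v\le a_h+n^{-1.2\rho}$. Its intersection with $\{a_h\ge n^{-1.1\rho}\}$ therefore has probability at most $n^{-0.1\rho}$. So whp every undetected driver has $Y_v\le1.1T$.

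Consider an ancestor at level $h+i$. Suppose no side node or lower ancestor is detected, and ignore the rescaling at ancestors. Its score is then a linear combination of driver and side scores. The coefficients are determined by $\mathcal G_h$, and their squares sum to $1$. Whp the side contribution is $o(T)$ for all of the at most $MH$ ancestors. Each undetected driver has coefficient $b^{-i/2}$, and by (C2) these coefficients total at most $b^{-1/2}$. The score is thus at most $1.1T/\sqrt2+o(T)<0.8T$.

By Lemma 1(a) and induction on $i$, rescaling adds at most $MHn^{-c}=o(1)$. So no ancestor is rejected. Each has an undetected offspring, so none is detected. ∎

*Proof of Theorem 1.* It suffices to consider an arbitrary sequence $\mu$. By Lemma 2, whp $a_0,\dots,a_h$ lie between $c/n$ and $CH^{11}/n$. So do the cutoffs obtained by composing them as in Lemma 1(a). Every $a$ in this range has $\Phi^{-1}(1-a)=T+o(1)$.

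Whp all nodes of the driver subtree below level $j$ have $W_u\le0.9T$. By Lemma 1(b), its level-$j$ nodes are then tested with $Z_v=W_v+o(1)$. These $W_v$ are independent $N(m_j,1)$ variables, and whp they avoid any prescribed interval of length $o(1)$. So whp the undetected ones are exactly those with $W_v<T$, and their $p$-values exceed all the composed cutoffs.

If $j<h$, then whp all these scores also exceed $0.75T$. By induction, a higher node of the driver subtree with one undetected offspring is not rejected. A node with two or more has score at least $0.75\sqrt2\,T>1.06T$ and is rejected. Thus the driver is undetected with probability $f^{h-j}\{\Phi(T-m_j)\}+o(1)$. Lemma 3 completes the proof. ∎

### A.3 Proof of Theorem 2

Fix a sufficiently small $\varepsilon\in(0,0.05]$, and let $k$ be the first level with $m_k\ge(1+\varepsilon)T$. Then $b^k=O(H)$. If $\liminf\mu/T>1$, we choose $\varepsilon$ so that $k=0$. Put $N=Mb^{h-k}=n^{\gamma+o(1)}$. For a suitable constant $C_0$, call $\mathbf a$ *admissible* if
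$$\frac{N}{C_0n}\le a_k\le\bar a,\qquad a_l\le C_0a_k\quad(l\le h),\qquad a_l\ge a_k/C_0\quad(k\le l\le h).$$

**Lemma 4.** *The realized cutoffs are admissible whp.*

*Proof.* Let $Q(s)$ count the level-$k$ nodes in driver subtrees with $1-\Phi(W_v)\le s$. By Lemma 1(b), each node counted by $Q(a_k)$ has a rejection in its subtree. With $c$ as in (A2), this gives
$$R_k\ge Q\{c(R_k+1)/n\}.$$

Put $s_0=n^{-(1+\varepsilon)\rho}$. Then $\mathbb EQ(s_0)/N\to1$, so $Q(s_0)\ge N/2$ whp. The function $\mathbb EQ$ is concave. Hence $\mathbb EQ(cj/n)\ge jn^{\varepsilon\rho/2}$ whenever $cj/n\le s_0$. Summing Chernoff's bound over these $j$, we find that whp $Q(cj/n)\ge j$ for all integers $1\le j\le N/2$. This forces $R_k+1>N/2$.

Since $R_h'\le R_k+2N$, (A2) gives $R_h+1\le C(R_k+1)$ and proves the lemma. ∎

We next study one driver subtree under an arbitrary sequence of nonrandom admissible cutoffs, assuming the conditions of Theorem 2(b). For a node at level $l\le h$, define
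$$x_l=\Pr(\text{undetected}),\qquad G_l(y)=\Pr(\text{undetected},\,Y\le y),\qquad w_l=G_l/x_l .$$
Put $\Delta=T/(40\sqrt b)$, $\lambda=\Delta/2$ and $\eta=T^{-3/4}$. Let $l_0\le k$ be the first level with $m_{l_0}\ge2\Delta$.

Start at an undetected node at level $l\ge l_0$, and descend as long as there is exactly one undetected offspring, stopping at level $l_0$ at the latest. Splitting according to the stopping point and its number of undetected offspring gives
$$G_l(y)=\sum_\tau\beta_\tau F_\tau(\chi_\tau(y)).\tag{A4}$$
Here the $\beta_\tau\ge0$ do not depend on $y$, and $\chi_\tau$ inverts the accumulated rescaling. By Lemma 1(a), there is $\delta=n^{-c}$ such that $y-\delta\le\chi_\tau(y)\le y$ for $y\le0.9T$. Each $F_\tau$ is of one of two kinds:

- the *initial law* $F(y)=\Pr(\text{tested},\,Z\le y)$ at level $l_0$;
- a *collision law*, the distribution function of $(Y_1+\dots+Y_j)/\sqrt j$, where $2\le j\le b$ and the summands are independent with distribution function $w_i$ for some $l_0\le i<l$.

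The initial law satisfies
$$F(y)=\{1+O(n^{-c})\}\,\Phi(y-m_{l_0})\qquad\text{uniformly for }y\ge-T/4.\tag{A5}$$
This is exact if $l_0=0$. Otherwise $m_{l_0}\le T/20$, so some $W_u$ in the subtree exceeds $0.8T$ with probability at most $e^{-T^2/4}$. Outside this event Lemma 1(b) applies. Since $\Phi(y-m_{l_0})\ge e^{-T^2/20}$ and $r(y-m_{l_0}-1)\le T$, (A5) follows.

The next lemma shows that undetected scores are rarely small, and that collisions do not concentrate near the cutoff.

**Lemma 5.** *(a) For $l_0\le l\le h$, $y\le\Delta$ and $s\in[1,2]$, we have $G_l(y)\le e^{-\lambda s}G_l(y+s)$. In particular, $w_l(\Delta)\le e^{-\lambda}$.*

*(b) For each fixed $K>0$, every collision law satisfies, for $y\le1.1T$,*
$$F(y+K\eta)-F(y)\le CT^{-1/4}F(y)+Ce^{-\sqrt T}F(y+3/2).\tag{A6}$$

*Proof.* (a) We use induction on $l$. By (A4), it suffices to prove $F(y)\le e^{-\lambda s}F(y+s-\delta)$ for each law $F$.

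For the initial law and $y\ge-T/4$, this follows from (A5) and $r(u)\ge-u$. For $y<-T/4$, use the same bound on $r$ and the fact that $F/\Phi$ is nondecreasing, by Lemma 1(c).

For a collision law, let $y\le\sqrt2\Delta$ and put $V=\sqrt j\,y-Y_2-\dots-Y_j$. A Stouffer sum of at most $y$ has a summand of at most $\Delta$. Therefore, for $s\in[1,2]$,
$$F(y)\le j\,\mathbb Ew_i(\min\{\Delta,V\})\le je^{-\lambda s}\,\mathbb Ew_i(V+s)=je^{-\lambda s}F(y+s/\sqrt j).$$
Now take $y\le\Delta$. Write $1.4s$ as a sum of one or two numbers in $[1,2]$, and apply the last inequality to each. This gives
$$F(y)\le b^2e^{-1.4\lambda s}F(y+1.4s/\sqrt2)\le e^{-\lambda s}F(y+s-\delta).$$

(b) Consider the statement that, for each fixed $K$, all $l_0\le l\le h$ and all $y\le u$,
$$G_l(y+K\eta)-G_l(y)\le CT^{-1/4}G_l(y)+Ce^{-\sqrt T}G_l(y+2).\tag{A7}$$
By (a), it holds for $u=\Delta/2$. Suppose it holds for some $u\in[\Delta/2,0.8T]$, and let $y\le1.4u$. A Stouffer sum of at most $y+K\eta$ has a summand of at most $u$. Hence
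$$F(y+K\eta)-F(y)\le j\,\mathbb E\big[\{w_i(V+\sqrt jK\eta)-w_i(V)\}\,\mathbb I(V\le u)\big].$$
Applying (A7) and using $2/\sqrt j<3/2$ proves (A6) for $y\le1.4u$.

The initial law also satisfies (A6), for all $y\ge0$. To see this, put $z=y-m_{l_0}$ in (A5). If $z\ge-2\sqrt T$, then $\Phi(z+K\eta)/\Phi(z)\le1+CT^{-1/4}$. Otherwise $\Phi(z+K\eta)\le e^{-\sqrt T}\Phi(z+3/2)$.

Insert these bounds into (A4), at the point $y-\delta$ and with $K+1$ in place of $K$. This extends (A7) from $u$ to $\min\{1.4u,0.8T\}$, with a larger $C$. A bounded number of rounds reaches $u=0.8T$, and (A6) then holds up to $1.12T$. ∎

**Lemma 6.** *For some $c>0$, uniformly in $h-cH\le l<h$,*
$$c\le x_l,\,x_{l+1}\le1-c,\qquad x_{l+1}=f(x_l)+o(1).$$
*Moreover, the probability that the driver is undetected and has two or more undetected offspring tends to zero.*

*Proof.* Put $t=\Phi^{-1}(1-a_k)=\{1+o(1)\}T$.

*Step 1: $x_l\le1-c$ for $k\le l\le h$.* Detection of all offspring gives
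$$1-x_{l+1}\ge(1-x_l)^b.\tag{A8}$$
A level-$k$ node has $W_v>t$ whp, and its subtree then contains a rejection. Since $m_i\le0.75T$ for $i\le k-2$, Lemma 1(b) shows that whp no rejection occurs in that subtree at those levels. So $(1-x_k)+b(1-x_{k-1})\ge1-o(1)$, the second term being absent if $k=0$. With (A8), this gives $1-x_k\ge c$.

Fix $J$ with $b^{J/2}\Delta>2T$. For $l\le k+J$, use (A8). For larger $l$, consider a node and its descendants down to level $l-J$. They cannot all be undetected if the lowest of them all have $Y>\Delta$, since the top score would exceed $2T$. By Lemma 5(a),
$$\sum_{i=0}^Jb^i(1-x_{l-i})\ge1-b^Je^{-\lambda}.$$
Some $1-x_{l-i}$ is therefore bounded below, and (A8) finishes the step.

*Step 2: a recursion with small relative error.* For $i>k$, let $\nu_i$ be the probability that a level-$i$ node has at least two undetected offspring and $Z\le t-\eta$. Define $\nu_i'$ in the same way with $t-\eta<Z\le t+\eta$. Lemma 5(b) gives
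$$\nu_i'\le CT^{-1/4}\nu_i+Ce^{-\sqrt T}x_{i-1}.\tag{A9}$$
A score above $t+\eta$ has $p\le a_ke^{-\eta t}$ and is rejected. A score of at most $t-\eta$ has $p\ge a_ke^{\eta(t-\eta)}>(H+1)C_0a_k$. It therefore survives all cutoffs through level $h$ as long as it meets no other undetected node.

Put $\Gamma_l=\prod_{i=k}^{l-1}b(1-x_i)^{b-1}$. Descending as in (A4), but stopping at level $k$ at the latest, gives
$$x_l=\Gamma_l(A_l+B_l+E_l),\qquad B_l=\sum_{i=k+1}^l\frac{\nu_i}{\Gamma_i},\qquad0\le E_l\le\sum_{i=k+1}^l\frac{\nu_i'}{\Gamma_i}.\tag{A10}$$
Here $A_l=F_k\{\Phi^{-1}(e^{-\sigma_l})\}$, where $F_k(z)=\Pr(\text{tested},\,Z\le z)$ at level $k$ and $\sigma_l=-\sum_{i=k}^l\log(1-a_i)$.

Lemma 1(c) gives $F_k'(z)/F_k(z)\le r(z-m_k)$. For $\sigma\in[\sigma_k,\sigma_h]$ and $z=\Phi^{-1}(e^{-\sigma})$, we have $z\sim T$ and $\sigma\Phi(z)\le1-\Phi(z)\le\phi(z)/z$. Since $m_k=O(T)$,
$$-\frac{d\log F_k(z)}{d\log\sigma}=\frac{F_k'(z)}{F_k(z)}\cdot\frac{\sigma\Phi(z)}{\phi(z)}\le\frac{|z-m_k|+1}{z}\le C .$$
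Admissibility gives $\sigma_h/\sigma_k\le CH$ and $\sigma_{l+1}/\sigma_l\le1+C/(l-k+1)$. Consequently $A_l\ge H^{-C}A_i$ for $k\le i\le l$, and $A_{l+1}/A_l\to1$ uniformly for $l\ge l_1:=k+\lceil\sqrt H\rceil$.

Since $B_l$ is nondecreasing, $A_i+B_i\le H^C(A_l+B_l)$ for $i\le l$. By Step 1, $\Gamma_i\ge c\Gamma_{i-1}$. Starting from $E_k=0$, suppose inductively that $E_i\le A_i+B_i$ for $i<l$. Then (A9) and (A10) give
$$E_l\le\big(CT^{-1/4}+H^Ce^{-\sqrt T}\big)(A_l+B_l)=o(A_l+B_l).$$
This continues the induction. Substituting into (A10), we obtain
$$x_{l+1}=\{1+o(1)\}\{f(x_l)+\nu_{l+1}\}\qquad\text{uniformly for }l_1\le l<h.\tag{A11}$$

*Step 3: undetected nodes become common.* We claim that $x_k\ge n^{-\gamma+c}$. If $k=0$, then $x_0=\Phi(t-\mu)$, and the claim follows from $\limsup\mu/\mu^*<1$.

If $k>0$, Lemma 1(b) shows that a level-$k$ node is undetected when all $W_u$ in its subtree are at most $(1-\varepsilon)T$. These are decreasing events in independent variables, so their joint probability is at least the product of their probabilities (Harris, 1960). We have $m_k\le(1+\varepsilon)\sqrt b\,T$ and $m_{k-1}\le(1+\varepsilon)T$, while the lower levels contribute a factor $1-o(1)$. Thus
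$$-\frac{\log x_k}{\log n}\le\rho\big[\{(1+\varepsilon)\sqrt b-1+\varepsilon\}^2+4b\varepsilon^2\big]+o(1).$$
The condition $\gamma>\gamma_b$ says that $\rho(\sqrt b-1)^2<\gamma$. So the claim holds for small $\varepsilon$.

It follows that $x_{l_1}\ge\Gamma_{l_1}A_{l_1}\ge n^{-o(1)}x_k\ge n^{-\gamma+c_1}$ for some $c_1\in(0,\gamma)$. By (A11), there is a constant $\xi>0$ such that $x_{l+1}\ge b^{1-c_1/2}x_l$ whenever $l\ge l_1$ and $x_l\le\xi$. Hence $x_l$ exceeds $\xi$ at some level between $l_1$ and $h-c_1H/3$. From then on it stays bounded below, because it increases below $\xi$, and $f$ is bounded below on $[\xi,1-c]$.

*Step 4: collisions lead to rejection.* Work at levels $l\ge h-c_1H/3$, and put $y^*=(t-\eta)/\sqrt2$. Let $0<y\le y^*$. Considering exactly two undetected offspring, both with scores at most $y$, gives $\nu_{l+1}\ge c\,w_l(y)^2$.

Rescaling increases scores, and a collision with score at most $y$ needs an offspring with score at most $y/\sqrt2$. Hence
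$$G_{l+1}(y)\le f(x_l)w_l(y)+b\,w_l(y/\sqrt2).$$
Dividing by (A11) yields
$$w_{l+1}(y)\le\frac{w_l(y)}{1+c\,w_l(y)^2}+Cw_l(y/\sqrt2)+o(1).\tag{A12}$$

Suppose $w_l(y/\sqrt2)\to0$ uniformly from some level onward. For any fixed $\theta>0$, (A12) lowers $w_l(y)$ by a fixed amount while it exceeds $\theta$, and afterward keeps it below $\theta+o(1)$. So $w_l(y)\to0$ uniformly, starting $\sqrt H$ levels later.

Choose a fixed integer $g$ with $2^{-g/2}y^*\le\Delta$. Start from Lemma 5(a) and apply this implication $g$ times. We obtain $w_l(y^*)\to0$ uniformly for $l\ge h-c_1H/4$. Finally, $\nu_{l+1}\le b\,w_l(y^*)\to0$. The recursion now follows from (A11), and $\nu_h+\nu_h'\to0$ follows from (A9). ∎

*Proof of Theorem 2.* Lemmas 3 and 4 give $S=S_h$ whp.

In case (a), $k=0$ and whp $a_0\ge N/(C_0n)$. The expected number of associated leaves with larger $p$-values is $Mb^h\Phi[\{1+o(1)\}T-\mu]\to0$. So whp every associated leaf is rejected and every driver is detected.

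In case (b), for each fixed $\mathbf a$, the proportion $1-S_l(\mathbf a)$ is an average of at least $M$ independent indicators with mean $x_l(\mathbf a)$. Hoeffding's inequality and (A1) give, for each $\theta>0$,
$$\Pr\Big\{\max_{\mathbf a\in\mathcal A}\max_{l\le h}|1-S_l(\mathbf a)-x_l(\mathbf a)|>\theta\Big\}\le2(H+1)e^{CH^2-2M\theta^2}\to0.\tag{A13}$$
The estimates in Lemma 6 are uniform over admissible vectors. By Lemma 4 and (A13), they apply to the actual proportions $1-S_l$. This proves the recursion.

For each fixed $i$, we then have $1-S_h=f^i(1-S_{h-i})+o_P(1)$. Whp $1-S_{h-i}$ lies in a compact subset of $(0,1)$ that does not depend on $i$. Proposition 1 gives the assertions for $b\le5$ and $b\ge6$.

Finally, multiply the relations $x_{l+1}/x_l=\{1+o(1)\}\,b(1-x_l)^{b-1}$ over $h-K\le l<h$, and take $K$th roots. The left side tends to $1$, which proves the assertion about the geometric mean. ∎

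### A.4 Proof of Theorem 3

An added node has no previously detected ancestor, so it does not alter the null hypothesis of any previously reported node. Suppose $V$ of the $D$ original reports are false and $J\le\zeta D$ nodes are added. For $D>0$, the new false proportion is at most $(V+J)/(D+J)\le V/D+\zeta$. For $D=0$, nothing is added. Taking expectations proves the first assertion.

Every candidate has a detected offspring. By Lemma 2, whp there are at most $n^{o(1)}$ candidates at levels $l\ge h$. By the proof of Lemma 4, whp $D\ge R_k\ge n^{\gamma-o(1)}$. Hence all these candidates are added.

Under fixed admissible cutoffs, consider the event that a driver is undetected and either has two or more undetected offspring or has $p_v>1/H$. By Lemma 1(a), the latter condition implies $Y_v\le\Delta$. By Lemmas 5(a) and 6, the event has probability at most $\nu_h+\nu_h'+e^{-\lambda}\to0$. The argument for (A13) transfers this bound to the actual proportion of such drivers. With Lemma 3, all but $o_P(M)$ drivers are reported.

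Whp no side node or ancestor of a driver was detected. Such an ancestor can then be a candidate only if $b=2$ and its offspring are a detected driver and a side node. Its score is that of the side node, which is standard normal. The expected number of these candidates is at most $M/H$, and each lies above only one driver. Thus all but $o_P(M)$ drivers are pinpointed. ∎
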